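# The Trade-off Between Membership and Equivalence Queries for Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean formula over AND, OR and NOT is read-once if no variable is repeated in it. Angluin, Hellerstein and Karpinski showed how to identify such a formula on $n$ variables with $O(n^3)$ membership queries and $O(n)$ equivalence queries. We determine how the two kinds of query trade against each other.

We give a deterministic polynomial time algorithm that uses $O(n^2/\log n)$ membership queries and $O(n/\log n)$ equivalence queries, and show that both bounds are optimal. A second such algorithm uses $O(n^{1+\epsilon})$ membership queries and $O(n/\epsilon)$ equivalence queries or, with another setting of its parameter, $O(n\log^2 n)$ queries in all.

In general, with $m$ membership queries, the optimal number of equivalence queries is $\Theta(n\log n/\log(m/(n\log n)))$ for $m$ from order $n\log n$ to order $n^2/\log n$. It then drops by a logarithmic factor, to $\Theta(n/\log m)$. The lower bounds hold for randomized learners with arbitrary hypotheses.

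## 1 Introduction

A learner that can perform experiments and submit guesses has two resources, and they are seldom equally cheap. In Angluin's model [1] an experiment is a membership query and a guess is an equivalence query. A rejected guess corresponds to a mistake in on-line prediction [12]. It is therefore natural to ask how many guesses are needed for a given budget of experiments. We study this question for read-once formulas.

Valiant [16] learned these formulas with three powerful oracles. Angluin, Hellerstein and Karpinski [2] proved that $O(n^3)$ membership queries and $O(n)$ equivalence queries suffice in polynomial time, and that neither kind suffices alone. Raghavan and Schach [14] reduced the running time. Later work treated larger bases [6] and other queries [8]. We know of no published polynomial time algorithm that improves the $O(n^3)$ bound in this model.

The closest work on trade-offs is by Bshouty, Goldman, Hancock and Matar [5]. They showed that $\Theta(n/\log n)$ equivalence queries are necessary and sufficient when an arbitrary polynomial number of membership queries is allowed. If running time is ignored, $O(n\log n)$ queries in all are enough. This follows from the constant-size certificates of Chistikov, Fedorova and Voronenko [7] and the general theorems of Hegedüs [9] and Hellerstein et al. [10].

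Let $E(n,m)$ be the least number of equivalence queries needed by a deterministic learner that has read-once hypotheses and makes at most $m$ membership queries. We prove (Theorem 15) that, for suitable positive constants $c_1$ and $c_2$,

$$
E(n,m)=\begin{cases}
\Theta\!\left(\dfrac{n\log n}{\log (m/(n\log n))}\right) & \text{if } c_2\,n\log n\le m\le c_1n^2/\log n,\\[3mm]
\Theta\!\left(\dfrac{n}{\log m}\right) & \text{if } c_2\,n^2/\log n\le m\le 2^{c_1n}.
\end{cases}\tag{1}
$$

For $m\ge n\log^3n$ the upper bounds are attained in time polynomial in $n$ and $m$.

This improves the theorem of [2] in two ways. If we keep $O(n)$ equivalence queries, the membership queries fall from $O(n^3)$ to $O(n^{1+\epsilon})$ for any fixed $\epsilon>0$, and $n^{1+o(1)}$ is impossible. Alternatively, both counts can be reduced, to $O(n^2/\log n)$ and $O(n/\log n)$. The latter point is a threshold. Dividing its membership budget by a suitable constant forces $\Omega(n)$ equivalence queries, while raising it to any polynomial saves only a constant factor.

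The algorithm of [2] relearns a projection of the target whenever it finds a new variable. Ours keeps an imperfect description of the projection and corrects it locally. Each counterexample pays for a batch of corrections, and the batch size controls the trade-off.

Several ingredients have precedents. Growing a projection comes from [2], bisecting a counterexample from [2, 15], and using small exhaustive searches to save equivalence queries from [5]. The levels and spans of Section 3 are modelled on Bandelt and Mulder's description of distance-hereditary graphs [4]; see [3] for the link with series-parallel networks. The lower bounds hide information behind conjunctions with unknown signs, as in [1, 5].

## 2 Preliminaries

### 2.1 Formulas and trees

Logarithms are to base 2. We write $X+x$ and $X-x$ for adding and removing an element.

A read-once formula is a constant or a rooted tree with AND and OR gates whose leaves are literals of distinct variables. The tree is *reduced* if labels alternate and every gate has at least two children. A tree can be reduced by suppressing gates with one child and merging adjacent gates with equal labels. A nonconstant read-once function has a unique reduced tree [2]. The lowest common ancestor of two leaves is denoted $lca(x,y)$.

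The *controlling* value is 1 for OR and 0 for AND. The other value is *neutral*. Under a given assignment, a node is called controlling or neutral according to its value and the label of its parent. A variable is *sensitive* if changing it changes the output. This happens exactly when all siblings of the nodes between it and the root, including its own siblings, are neutral.

### 2.2 Identification with queries

The target $f$ is a read-once formula over $n$ variables, not all of which need occur. A *membership query* returns the value of $f$ on a chosen assignment. An *equivalence query* proposes a hypothesis. The teacher either accepts it as equivalent to $f$ or returns an arbitrary assignment on which the two differ. All our algorithms are deterministic and propose only read-once formulas.

Suppose the first member of a sequence of polynomial length lacks some property, the last has it, and the property can be tested with $O(1)$ membership queries. Then *bisection* finds, with $O(\log n)$ queries, a member that lacks the property and whose successor has it.

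### 2.3 Projections of the target

After one membership query and a possible complementation, we may assume $f(0,\dots,0)=0$. Introduce a new variable $x_0$, put $F=x_0\vee f$, and let $T^*$ be the reduced tree of $F$. A value of $F$ costs at most one membership query.

For a set $W$ of variables containing $x_0$, let $F_W$ be obtained from $F$ by setting all other variables to 0. Call $W$ *admissible* if $F_W$ depends on every member of $W$. The set $\{x_0\}$ is admissible.

A subtree is *$W$-free* if it contains no variable of $W$. If $W$ is admissible, every maximal $W$-free subtree of $T^*$ is neutral when its variables are 0. So the reduced tree $T$ of $F_W$ arises by deleting these subtrees and reducing. In particular, the $lca$ of two members of $W$ has the same label in $T$ and $T^*$.

Our algorithms maintain an admissible set $W$ and know the signs of its members. By the *value* of a member of $W$ we mean the value of its literal. With this convention $T$ is monotone.

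## 3 The spans of a read-once formula

### 3.1 Marked trees

A *marked tree* on $W$ is a monotone read-once tree with leaf set $W$, not necessarily reduced, in which each gate has one designated *main* child. Its other children are *side* children. The *owner* of a node is the leaf reached from it by following main children. The nodes owned by $y$ form the *path of* $y$. We require that $x_0$ own the root and own no AND gate.

For $x\ne x_0$, the top of the path of $x$ is a side child of some gate. We say that $x$ is *attached* to this gate. Its label is the *type* of $x$, and its owner is denoted $p(x)$. The type of $x_0$ is AND.

Consider the sequence $p(x),p(p(x)),\dots,x_0$.

- Its first member whose type differs from that of $x$ is the *anchor* $\alpha(x)$. This exists because variables attached to the path of $x_0$ have type OR. We call $x$ an *opponent* of its anchor.
- The members before the anchor are the *hosts* of $x$. We call $x$ a *guest* of each of them.
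- For any member $y$, we say that $x$ *enters* the path of $y$ at $lca(x,y)$.

Define *levels* by $\lambda(x_0)=0$ and $\lambda(x)=\lambda(\alpha(x))+1$. Odd levels have type OR and even levels have type AND. The *span* of $z\neq x_0$ is

$$S(z)=\{x:\ \lambda(x)=\lambda(z)-1 \text{ and } x \text{ is below } lca(z,\alpha(z))\}.$$

We put $S(x_0)=\emptyset$ and $S(Z)=\bigcup_{z\in Z}S(z)$.

A variable is *active* if it has the controlling value for its type. We identify an assignment to $W$ with its set of active variables.

**Lemma 1** *The following hold in every marked tree.*

*(a) If no variable below a node is active, except possibly its owner, then the node has the value of its owner. In particular, a side child containing no active variable is neutral.*

*(b) Variables below a node owned by $y$ have level at least $\lambda(y)$, with equality exactly for $y$ and its guests. Guests of $y$ enter its path at gates labelled with the type of $y$. Opponents enter at gates with the other label.*

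*(c) If $z$ is an opponent of $y$, then $S(z)$ consists of $y$ and the guests of $y$ that enter its path lower than $z$ does. A guest of $y$ has the same anchor and span as $y$.*

*(d) The $lca$ of two distinct variables with the same anchor is labelled with their type.*

**Proof.** Part (a) follows by induction on height, since an inactive variable has the neutral value for the gate to which it is attached.

For (b), passing from $x$ to $p(x)$ preserves the level if the types agree and lowers it by one otherwise. Also, a guest or opponent $x$ of $y$ enters the path of $y$ at a gate to which $x$ or one of its hosts is attached. That gate is labelled with the type of $x$.

Part (c) follows from (b) and the definitions. For (d), one of the two variables lies in a side child of their $lca$. The owner of that gate is a host or the anchor of this variable, so (b) applies. Q.E.D.

### 3.2 Eliminating variables

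**Lemma 2** *Let $G$ be a marked tree, and let $z\ne x_0$ be a member of $X$ of maximum level. Then $G(X)=G(X-z-S(z))$.*

**Proof.** By duality assume that $z$ has type OR. Let $y=\alpha(z)$, let $g$ be the OR gate $lca(y,z)$, and let $B$ be the child of $g$ containing $z$. We use three properties.

(i) Variables in $B$ have level at least $\lambda(z)$. The variables below $g$ of smaller level are those of $S(z)$.

(ii) $B$ has value 1 when $z$ is its only active variable.

(iii) $g$ has value 1 when no variable below it is active.

Properties (i) and (iii) follow from Lemma 1(b) and 1(a). For (ii), follow the value 1 upward from $z$. Each step from a side child enters an OR gate. Each step from a main child enters a gate whose side children are neutral.

Under $X$, all active variables in $B$ have level $\lambda(z)$, and activating such a variable raises its value. By (ii) and monotonicity, $g$ has value 1. Under $X-z-S(z)$, all active variables below $g$ have level $\lambda(z)$, so $g$ has value 1 by (iii). The two assignments differ only below $g$. Q.E.D.

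Let $A(y)=\{y,\alpha(y),\alpha(\alpha(y)),\dots,x_0\}$. By Lemma 1(a), $G(\emptyset)=1$ and $G(\{x_0\})=0$. Lemma 2 then gives $G(A(y))=\lambda(y)\bmod 2$. Thus $y$ is sensitive at $A(y)$.

**Lemma 3** *Let $Y$ be a set of opponents of $a$, and let $Z$ be a set of variables of level $\lambda(a)+2$. Then $Y\subseteq S(Z)$ if and only if $G(A(a)\cup Y\cup Z)=G(A(a))$.*

**Proof.** Eliminate the members of $Z$ by Lemma 2, leaving $A(a)\cup(Y-S(Z))$. If $Y-S(Z)$ is nonempty, eliminating its members leaves $A(a)-a$, whose value differs from that of $A(a)$. Q.E.D.

From now on the tree $T$ of $F_W$ carries a marking, and the terms above refer to $T$ unless we say otherwise. A learner that knows the anchors can decide whether $Y\subseteq S(Z)$ with one membership query, provided the members of $Y$ share an anchor. We call this a *cover test*. No query is needed for $Y=\{x_0\}$, which is the span of every variable of level 1.

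### 3.3 Witnesses

Let $c$ assign values to the variables outside $W$, and let $F^c$ be the resulting function of $W$. A variable $y\in W$ is a *witness* for $c$ if $F^c(A(y))\ne T(A(y))$. One query tests this. Note that $F^c(\emptyset)=1$ for every $c$.

**Lemma 4** *Let $z\ne x_0$. Suppose none of $z$, $\alpha(z)$ and, if it exists, $\alpha(\alpha(z))$ is a witness for $c$. Then $F^c(X)=F^c(X-z-S(z))$ whenever $z$ is a member of $X$ of maximum level.*

**Proof.** Assume that $z$ has type OR, and take $y$ and $g$ in $T$ as in Lemma 2. Let $g^*$ be the $lca$ of $y$ and $z$ in $T^*$, and let $B^*$ be its child containing $z$.

When $T$ is formed, $g^*$ becomes part of $g$. So the members of $W$ below $g^*$ are those in certain children of $g$, and each of these children lies within a single child of $g^*$. The main child of $g$ is among them and lies outside $B^*$, because it contains $y$. The side children of $g$ contain only levels at least $\lambda(z)$. This proves (i) for $g^*$ and $B^*$, with respect to the variables in $W$.

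By hypothesis, $F^c$ has the values $1,0,1$ on $A(y)-y$, $A(y)$, $A(z)$. No member of $A(y)-y$ is below $g^*$. With $c$ fixed, all nodes of $T^*$ are monotone functions of $W$. Hence the first two values imply (iii) and the last two imply (ii). The last paragraph of the proof of Lemma 2 now applies. Q.E.D.

## 4 Finding new variables

The learner will not know $T$. It will know the anchors, and it will keep a *list* of $W$ in which every variable comes after its hosts. Initially $W=\{x_0\}$. A witness allows this information to be extended.

**Lemma 5** *There is a polynomial time procedure, Extend, that takes an assignment $c$ and a witness for it, enlarges $W$ to a bigger admissible set, and updates the signs, anchors and list. The new tree is marked so that old variables keep their anchors and lose no hosts, and the relation $x\in S(z)$ is unchanged on old variables. All calls together make $O(n\log^2n)$ membership queries.*

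**Proof.** Let $y$ be the witness. We treat the case in which $\lambda(y)$ is even. The odd case is dual, with negative variables in place of positive ones.

*Step 1: choosing the new variables.* For a set $D$ of variables outside $W$, let $\varphi(D)$ be the value of $F$ when $W$ is assigned $A(y)$, the variables of $D$ are 1, and the rest are 0. Let $Q$ be the set of variables that $c$ sets to 1. Then $\varphi(\emptyset)=0$ and $\varphi(Q)=1$.

Let $P$ consist of the members of $Q$ already known to occur positively. While $\varphi(P)=0$, bisect an increasing chain of sets from $P$ to $Q$. This finds another positive variable, which we record and add to $P$. No sign is discovered twice, so these searches cost $O(n\log n)$ queries over all calls.

The function $\varphi$ is monotone on subsets of $P$. Order $P$ and start with $D=\emptyset$. While $\varphi(D)=0$, find the shortest prefix of $P$ whose union with $D$ has value 1, move its last element from $P$ to $D$, and discard the later elements of $P$. With $O(|D|\log n)$ queries this yields a minimal $D$ such that $\varphi(D)=1$. By minimality, $W\cup D$ is admissible. Let $T'$ be its reduced tree.

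*Step 2: the set $D$ forms one conjunction in $T'$.* We first show that at $A(y)$ no gate of $T$ has two controlling children. For ancestors of $y$ this holds because $y$ is sensitive. Every member of $A(y)$ owns $y$ or an ancestor of $y$. So the side children of all other gates contain no active variable, and they are neutral by Lemma 1(a).

At the assignment defining $\varphi(D)$, all members of $D$ are sensitive and have value 1. Hence the $lca$ of any two is an AND gate. A maximal $W$-free subtree of $T'$ is therefore a conjunction of one or more members of $D$. Its parent is an OR gate, since the subtree is neutral when $D$ is set to 0.

Suppose there were two such subtrees. They would lie strictly below two different children of an AND gate. Both children would contain members of $W$, and both would have value 0 at $A(y)$ with $D$ set to 0. Deleting $D$ and reducing would leave an AND gate of $T$ with two controlling children, which is impossible.

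So there is just one such subtree. Until the end of the proof we treat it as a single leaf $x$.

*Step 3: marking $T'$.* Make $x$ a side child of its parent $w$, so that $x$ has type OR. If $W=\{x_0\}$, make $x_0$ the main child of $w$. If $w$ has at least three children, then $T$ is $T'$ without $x$, and we keep the old marking.

Otherwise $w$ has just one other child $q$, and its parent $v$ is an AND gate. Let $I=\{q\}$ if $q$ is a leaf, and let $I$ be the set of children of $q$ if not. In $T$, the members of $I$ are children of $v$. Make $q$ the main child of $w$. There are two cases.

- The old main child of $v$ is in $I$. Keep it as a main child, and make $w$ the main child of $v$. The map $p$ does not change on $W$.
- The old main child of $v$ is not in $I$. Make $w$ a side child, and choose any member of $I$ as a main child. Its owner $a$ becomes $\alpha(x)$. The owners of the other members of $I$ now have $a$ as their image under $p$.

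Old types are unchanged. The only possible change in a sequence $x',p(x'),p(p(x')),\dots$ is the insertion of $\alpha(x)$ directly after a variable of the same type. Thus old anchors and hosts persist, and only $\alpha(x)$ can become a new host of an old variable. With $x$ inactive, $T'$ computes $T$, so Lemma 3 shows that spans are unchanged on $W$. The free choice in the second case affects neither $\lambda(x)$ nor $S(x)$.

*Step 4: finding a member of $S(x)$.* Write $y_j$ for the member of $A(y)$ of level $j$. The variable $x$ is sensitive at $A(y)$. By bisection find an even $j$ such that $x$ is sensitive at $A(y_j)$, and either $j<2$ or $x$ is not sensitive at $A(y_{j-2})$.

If $\lambda(x)<j$, eliminating $y_j$ from $A(y_j)+x$ leaves $A(y_{j-2})$ or $A(y_{j-2})+x$. Both have the same value as $A(y_j)$, contradicting sensitivity. Since $\lambda(x)$ is odd, it follows that $\lambda(x)>j$. Eliminating $x$ now shows that $S(x)$ meets $A(y_j)$. Hence $y_j\in S(x)$.

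If Step 3 left a free choice, choose the member of $I$ containing $y_j$. Then in every case $y_j$ has the same hosts in $T$ and $T'$.

*Step 5: finding the anchor.* Let $R$ consist of $y_j$ and its hosts, in list order. By Lemma 1(c), $R\cap S(x)$ is a final segment of $R$, and its first member is $\alpha(x)$.

In $T$, another variable $a$ of level $j$ is a host of $y_j$ if and only if $y_j$ lies in the span of an opponent of $a$. One direction is Lemma 1(c). For the other, suppose $a$ has a guest. Since $T$ is reduced, the top gate on the path of $a$ has the label opposite to the type of $a$ and has a side child. The owner of that child is an opponent that enters above every guest.

Thus one cover test decides whether a segment of the list contains a host of $y_j$. With $O(\log n)$ queries we can find the first member of $R$ at or after a given position, and test whether it is in $S(x)$. Bisection over positions then finds $\alpha(x)$ with $O(\log^2n)$ queries.

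*Step 6: updating the list.* Find the last host of $\alpha(x)$ in the list by cover tests and bisection. Move $\alpha(x)$ directly behind it, or to the front if there is no host. Every old or new guest of $\alpha(x)$ in $W$ already followed all hosts of $\alpha(x)$, so the list remains valid.

Finally expand $x$ into the conjunction of $D$, with an arbitrary member as owner. That member takes the anchor of $x$, and the others become its opponents. No member of $D$ has a guest, so we append $D$ to the list.

There are at most $n$ calls, and the sets $D$ are disjoint. The query bound follows. Q.E.D.

## 5 Using few membership queries

This section proves the first of our two polynomial time upper bounds.

**Theorem 6** *For every integer $b$ with $2\le b\le n$, read-once formulas can be exactly identified in polynomial time with $O(n\log n/\log b)$ equivalence queries and $O(bn\log^2n/\log b)$ membership queries.*

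We first describe the hypothesis. We then show how a counterexample exposes a defect in it, and finally bound the number of corrections.

### 5.1 Keys and slots

For each $y\in W$ the learner keeps a sequence of *keys*

$$z_1,k_1,z_2,k_2,\dots,z_r,k_r,$$

initially empty. The $z_i$ are opponents of $y$, the $k_i$ are guests of $y$, and they enter the path of $y$ in this order from top to bottom. The order condition says that $k_j\in S(z_i)$ exactly when $i\le j$, so *Extend* preserves it.

The *slots of* $y$ are $(y,k_0),(y,z_1),(y,k_1),\dots,(y,z_r),(y,k_r)$, in this order, where $k_0$ is a dummy symbol that lies in no span. A variable $x\ne x_0$ *fits*

- the slot $(y,k_i)$ if $\alpha(x)=y$ and $k_i\notin S(x)$;
- the slot $(y,z_j)$ if $x\ne y$ and $x\in S(z_j)$.

Thus $x$ fits $(\alpha(x),k_0)$, and it can fit only slots of its anchor and hosts. Order these slots by taking those of the anchor first, followed by those of the hosts in list order. Let $slot(x)$ be the last one that $x$ fits. By Lemma 5, *Extend* does not change $slot(x)$.

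We can compute $slot(x)$ with $O(\log n)$ queries. Arrange the slots $(y,z_j)$ with $y\ne x$ and $\alpha(y)=\alpha(x)$ by the list position of $y$ and then by $j$. A cover test tells whether $x$ fits any slot in a given suffix, so bisection finds the last one it fits. If there is none, bisect the slots $(\alpha(x),k_i)$, of which $x$ fits an initial segment.

For every $x\neq x_0$ the learner stores a slot $\pi(x)$ that $x$ fits, and a set $J(x)$ of slots that contains $slot(x)$. The variable $x$ is *stale* if $\pi(x)\neq slot(x)$. To *locate* $x$ is to compute $slot(x)$ and set $\pi(x)=slot(x)$ and $J(x)=\{slot(x)\}$. New variables are located immediately after each call to *Extend*.

Keys will be inserted two at a time, one opponent and one guest. Each new slot is given a *parent* among the old slots. The parent of a new slot $(y,k)$, with $k$ a guest, is the preceding slot $(y,k_i)$. The parent of a new slot $(y,z)$, with $z$ an opponent, is the preceding slot $(y,z_j)$ if there is one, and $slot(y)$ otherwise.

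When keys are inserted, $slot(x)$ either stays the same or changes from the parent of a new slot to that new slot. This is immediate except when the parent is $slot(y)$. In that case a variable $x$ whose slot becomes $(y,z)$ is a guest of $y$ that fits no old slot of $y$ or of a later host. It has the same span as $y$ and enters the paths of earlier hosts where $y$ does. So its old slot was $slot(y)$.

We add each new slot to every set $J(x)$ that contains its parent. This preserves $slot(x)\in J(x)$. Both this update and locating preserve the property that any two sets $J(x)$ are nested or disjoint.

The rules for parents also ensure that $J(x)$ contains only slots $(\alpha(x),k_i)$ and slots $(y,z_j)$ with $\alpha(y)=\alpha(x)$. Consequently, let $s$ be a slot of $y$, and let $Y$ be a set of variables other than $y$ whose sets $J$ contain $s$. Then one cover test decides whether all of $Y$ fit $s$. We test $Y\subseteq S(z_j)$ if $s=(y,z_j)$, and $k_i\notin S(Y)$ if $s=(y,k_i)$.

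### 5.2 Processing a counterexample

The learner forms a marked tree $H$ as follows. The path of $y$ has one gate for each slot of $y$, in order from the top, and ends at the leaf $y$. The gates for the slots $(y,z_j)$ are labelled with the type of $y$, and the others with the opposite label. Each $x\ne x_0$ is attached to the gate for $\pi(x)$.

Since $\pi(x)$ belongs to the anchor or a host of $x$ in $T$, this defines a tree. It has the same types, anchors and levels as $T$, and every host of $x$ in $H$ is a host of $x$ in $T$. The *hypothesis* is obtained from $H$ by setting $x_0=0$, restoring signs and reducing.

Write $S_H$ for spans in $H$. An *error* is a pair $(x,z)$ such that $x$ belongs to exactly one of $S(z)$ and $S_H(z)$.

**Lemma 7** *Given a counterexample, let $c$ be its restriction to the variables outside $W$. With $O(\log n)$ membership queries one can find a witness for $c$ or an error.*

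**Proof.** Start with the active set of the counterexample, taking $x_0=0$. Repeatedly remove a variable $z\ne x_0$ of maximum level together with $S_H(z)$, until a subset of $\{x_0\}$ remains. By Lemma 2, $H$ is constant along this sequence. If $F^c$ and $H$ differ on the last set, that set is $\{x_0\}$ and $x_0$ is a witness.

Otherwise bisection gives consecutive sets $X$ and $X'=X-z-S_H(z)$ with $F^c(X)\ne F^c(X')$. Let $y=\alpha(z)$. Test whether $z$, $y$ or $\alpha(y)$ is a witness. If none is, Lemma 4 gives

$$F^c(Y+z)=F^c(Y-S(z))\qquad\text{for all } Y\subseteq X-z.\tag{2}$$

Suppose $F^c(X'+z)\neq F^c(X)$. Bisection between these sets finds a variable $x\in S_H(z)$ that is sensitive while $z$ is active. By (2), $x\notin S(z)$, so $(x,z)$ is an error.

In the remaining case $z$ is sensitive at $X'$. By (2), $X'$ meets $S(z)$. Since $y\notin X'$, this implies $y\ne x_0$. Let $Y$ consist of the members of $X'$ with anchor $\alpha(y)$. It contains $X'\cap S(z)$, so by (2), $z$ is not sensitive at $X'-Y$. Bisection gives a set $X''$ and a variable $x\in Y$ such that $z$ is sensitive at $X''+x$ but not at $X''$.

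We claim that $x\in S(z)$. If not, $x$ is not below $lca(y,z)$, so $lca(x,z)=lca(x,y)$. By Lemma 1(d) this gate is labelled with the type of $x$, and the same is true of $lca(x,z)$ in $T^*$. At $X''+x$, the child of that gate containing $x$ is neutral. Deactivating $x$ gives $x$ the neutral value, so this child stays neutral. Then $z$ is sensitive at $X''$, a contradiction.

Since $x\in X'$, we have $x\notin S_H(z)$, and $(x,z)$ is an error. Q.E.D.

**Lemma 8** *Given an error, with $O(\log n)$ membership queries one can insert two new keys or find a stale variable.*

**Proof.** Let $(x,z)$ be the error and let $y=\alpha(z)$. Then $x\ne y$, because $y$ is in both spans. Among the keys of $y$, let $i$ be the number of guests outside $S(z)$, and let $j$ be the number of opponents whose spans contain $x$. Each count describes an initial segment, so both can be found by bisection.

Suppose $x\in S(z)$ and $j\le i$. Then $x$ is a guest of $y$. The variables $k_i,z,x,z_{i+1}$, as far as they exist, enter the path of $y$ in this order. Insert $z,x$ after $k_i$.

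Suppose $x\notin S(z)$ and $j>i$. Again $x$ is a guest of $y$, and now $z_{i+1},x,z,k_{i+1}$ enter in this order. Insert $x,z$ after $z_{i+1}$.

In all other cases, $x\in S(z)$ if and only if $i<j$. In $H$, let $z$ enter the path of $y$ at the gate for $(y,k_{i'})$. If $x$ is a guest of $y$ in $H$, let it enter at the gate for $(y,z_{j'})$, and otherwise put $j'=0$. Then $x\in S_H(z)$ if and only if $i'<j'$. Since $(x,z)$ is an error, one of the following holds.

1. $i\ne i'$. Let $z^*$ be the variable among $z$ and its hosts in $H$ with $\pi(z^*)=(y,k_{i'})$. Since $S(z^*)=S(z)$, it fits $(y,k_t)$ exactly for $t\le i$. So $i'<i$, and $z^*$ is stale.

2. $j\ne j'$ and $j'>0$. Let $x^*$ be the variable among $x$ and its hosts in $H$ with $\pi(x^*)=(y,z_{j'})$. In $T$ it enters the path of $y$ where $x$ does, so it fits $(y,z_t)$ exactly for $t\le j$. So $j'<j$, and $x^*$ is stale.

3. $j>j'=0$. Then $y$ is a host of $x$ in $T$ but not in $H$. Among $x$ and its hosts in $H$, let $x^*$ be the earliest that follows $y$ in the list. In $T$ it is a guest of $y$ entering where $x$ does, so it fits $(y,z_1)$. But $\pi(x^*)$ belongs to its anchor or to a host that precedes $y$. So $x^*$ is stale. Q.E.D.

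Each insertion makes a new variable an opponent key of its anchor. Hence there are at most $n$ insertions and at most $3n+1$ slots.

### 5.3 The procedure *Repair*

A variable can become stale many times. So whenever we find a stale variable, we also examine others that might belong to its slot.

*Repair*$(x)$

1. Locate $x$, and let $s=slot(x)$ be a slot of $a$.
2. Arrange the variables $y\notin\{x,a\}$ with $s\in J(y)$ so that their sets $J(y)$ increase under inclusion.
3. By repeated bisection, find the first $b$ of them that do not fit $s$, or all that do not fit if there are fewer than $b$. Locate the variables found.
4. Consider the other variables that precede the $b$th one found, or all the other arranged variables if fewer were found. Each such $y$ fits $s$. If $\pi(y)$ precedes $s$, set $\pi(y)=s$.

Step 2 is possible because sets $J(y)$ with a common element are nested. Step 3 uses the test at the end of Section 5.1. A call makes $O(b\log n)$ membership queries.

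**Lemma 9** *If Repair is called only on stale variables, it is called at most*

$$3n+1+\frac{n\log(3n+1)}{\log(b+1)}$$

*times.*

**Proof.** Fix a finite initial part of the run. At any moment, define the weight $\omega(s)$ of a slot as the size that the set $\{s\}$ would reach by the end of this part, if every new slot were added to it whenever its parent belonged to it. The weight of a set of slots is the sum of their weights.

The weight of a slot never increases. The weight of $J(y)$ lies between 1 and $3n+1$, and it changes only when $y$ is located. When an existing variable $y$ is located, define its *gain* as $\log(\omega(J(y))/\omega(slot(y)))$, using the old set $J(y)$. Gains are nonnegative, and those of one variable telescope. So all gains sum to at most $n\log(3n+1)$.

Consider a call with slot $s$ and the next call with the same slot. Let $x'$ be the stale variable of the later call. A variable can move into a slot only when that slot is created. So $slot(x')=s$ at every moment between the calls at which $x'\in W$.

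If $\pi(x')$ had equalled $s$ at any of these moments, it would have remained $s$, and $x'$ would not be stale. Hence $x'$ was already in $W$ at the earlier call, and it was not located during or after that call. Moreover, it was arranged in step 2 but not reached in step 4.

Therefore the earlier call found $b$ variables $y_1,\dots,y_b$ that do not fit $s$, all with $J(y_i)\subseteq J(x')$. Each $J(y_i)$ contained $s$ and the different slot $s_i=slot(y_i)$. Using the weights at the earlier call, put

$$\rho=\min_i\ \omega(s)/\omega(s_i).$$

Each $y_i$ gained at least $\log(1+\rho)$. The set $J(x')$ had weight at least $(1+1/\rho)\,\omega(s)$, so $x'$ gains at least $\log(1+1/\rho)$ in the later call. These gains sum to at least

$$\log\big((1+\rho)^b(1+1/\rho)\big)\ \ge\ \log\big((1+b\rho)(1+1/\rho)\big)\ \ge\ \log(b+1).$$

We used step 3 of the earlier call and step 1 of the later one, so no gain is counted for two pairs of calls. All calls except the first for each slot are the later member of such a pair. Q.E.D.

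To *correct* an error means to apply Lemma 8 and, if it returns a stale variable, to call *Repair* on it. However the errors are found, a run contains $O(n\log n/\log b)$ corrections.

### 5.4 The algorithm *Lazy*

*Lazy*

1. Set $W=\{x_0\}$.
2. Make an equivalence query with the current hypothesis. If it is accepted, output it and halt.
3. Apply Lemma 7 to the counterexample. If it gives a witness, call *Extend*. If it gives an error, correct it. Return to step 2.

**Proof of Theorem 6.** Every counterexample leads to one of at most $n$ calls to *Extend* or to one of $O(n\log n/\log b)$ corrections. So a hypothesis is accepted after $O(n\log n/\log b)$ equivalence queries. Extensions cost $O(n\log^2n)$ membership queries in all. The remaining work costs $O(b\log n)$ membership queries per counterexample. All steps take polynomial time. Q.E.D.

Taking $b=2$ gives $O(n\log^2n)$ queries in all. Taking $b=\lceil n^{\epsilon/2}\rceil$, for fixed $0<\epsilon\le1$, gives $O(n/\epsilon)$ equivalence queries and $O(n^{1+\epsilon})$ membership queries.

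## 6 Using few equivalence queries

We next bring the number of equivalence queries below linear.

**Theorem 10** *For every integer $\ell$ with $1\le\ell\le n$, read-once formulas can be exactly identified in time polynomial in $n$ and $2^\ell$ with $O(n/\ell)$ equivalence queries and*

$$O(n^2/\ell+n^2/\log n)+2^{O(\ell)}n\log n$$

*membership queries. In particular, $O(n/\log n)$ equivalence queries and $O(n^2/\log n)$ membership queries suffice in polynomial time.*

We use the procedures of Section 5 with $b=2$. Before each equivalence query, membership queries will find the easily exposed variables and remove all errors.

### 6.1 The procedure *Settle*

To *check* a variable $x$, make two cover tests. The first verifies that $S_H(x)\subseteq S(x)$. The second verifies that $x\notin S(Z)$, where $Z$ consists of the variables $z$ of level $\lambda(x)+1$ with $x\notin S_H(z)$. If either test fails, bisection finds an error. Conversely, an error $(x,z)$ makes the check of $x$ or of $z$ fail.

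*Settle* maintains a table of the relation $x\in S(z)$. By Lemma 5, its entries stay valid as $W$ grows.

*Settle*

1. Divide the variables added since the previous call into batches of size $\lceil\log n\rceil$, with at most one smaller batch.
2. For each batch $B$, and then for each $x\in W$:

   (a) While some member of $B+x$ fails its check, find an error and correct it. Repeat the checks of $B$ only after a correction.

   (b) Copy from $H$ into the table the entries for all pairs formed by $x$ and a member of $B$.
3. While the table shows an error, correct it.

In step 2(b) all members of $B+x$ pass their checks for the same $H$, so the copied entries are right. Thus the table is complete after step 2, and no error remains after step 3.

A batch costs $O(n)$ membership queries, plus $O(\log n)$ for each correction. There are $O(n\log n)$ corrections in the whole run. So $t$ calls to *Settle* cost

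$$O\big(n(t+n/\log n)+n\log^2n\big)=O(nt+n^2/\log n)\tag{3}$$

membership queries.

### 6.2 Subtrees that are hard to expose

Call a node of $T^*$ other than the root *hard* if no assignment to at most $\ell$ variables forces it to be controlling.

**Lemma 11** *There are at most $6n/\ell$ hard nodes.*

**Proof.** Call a node *big* if it has more than $\ell$ leaves below it. Hard nodes are big. Big nodes with no big child have disjoint leaf sets, so there are at most $(n+1)/(\ell+1)\le n/\ell$ of them. There are no more nodes than that with two or more big children. Discard these two kinds of node and their parents, at most $4n/\ell$ nodes in all.

A remaining hard node $v$ has exactly one big child $v'$, which also has exactly one big child. Let $\sigma(v)$ count the leaves in the children of $v$ that are not big. By duality suppose the parent of $v$ is an OR gate. Then $v$ is an AND gate, and $v'$ is an OR gate with a child that is not big. Setting the $\sigma(v)+\sigma(v')$ counted literals to 1 forces $v$ to 1. Hence $\sigma(v)+\sigma(v')\ge\ell+1$.

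The values of $\sigma$ on big nodes sum to at most $n+1$, and each occurs in at most two of these inequalities. So at most $2n/\ell$ hard nodes remain. Q.E.D.

### 6.3 The algorithm *Eager*

A set $U\subseteq\{0,1\}^n$ is *$\ell$-universal* if every assignment to at most $\ell$ variables extends to a member of $U$. Such a set of size $2^{O(\ell)}\log n$ can be constructed deterministically in time polynomial in $n$ and $2^\ell$ [13]. When testing for witnesses, we restrict members of $U$ to the variables outside the current $W$.

*Eager*

1. Set $W=\{x_0\}$ and construct $U$.
2. While some pair $(y,u)\in W\times U$ is unfinished, test whether $y$ or, if it exists, $\alpha(y)$ is a witness for $u$. If so, call *Extend*. If not, declare the pair finished.
3. Call *Settle*.
4. Make an equivalence query. If the hypothesis is accepted, output it and halt. Otherwise obtain a witness by Lemma 7, call *Extend*, and return to step 2.

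**Proof of Theorem 10.** There are no errors in step 4, so Lemma 7 does give a witness.

At the time of an equivalence query, let $v$ be the root of a maximal $W$-free subtree of $T^*$. Choose $y\in W$ below the parent of $v$. For each $u\in U$, when $(y,u)$ was declared finished, $y$ was sensitive in $F^u$ at $A(y)$. At that time all variables in $v$ took their values from $u$. So $v$ is neutral under every member of $U$, and by universality it is hard.

The call to *Extend* in step 4 adds a variable from some such subtree. Hence each counterexample causes a hard node to cease being $W$-free. By Lemma 11 there are at most $1+6n/\ell$ equivalence queries.

The loop in step 2 runs at most $(n+1)|U|+n$ times in all. Extensions and applications of Lemma 7 cost $O(n\log^2n)$ queries. Together with (3), this gives the stated bound. For the last assertion, take $\ell$ to be a sufficiently small constant multiple of $\log n$. Q.E.D.

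## 7 Learning without a time bound

For the smallest membership budgets we use the following bound. It combines the certificates of [7] with a familiar variant of the halving algorithm [5, 12], and we claim no novelty for it.

**Lemma 12** *For $7\le b\le n$, read-once formulas can be exactly identified with $O(bn\log n)$ membership queries and $O(n\log n/\log b)$ equivalence queries, if running time is unrestricted.*

**Proof.** For any function $h$ that is not read-once, there are at most six assignments on which no read-once function agrees with $h$ [7]. We recall the reason. If some variable can both raise and lower $h$, four assignments show it. Otherwise we may change signs so that $h$ is monotone. A nonconstant monotone function is read-once exactly when each minterm meets each maxterm in one variable [11]. So some minterm and maxterm of $h$ share two variables. Three assignments at the minterm force their $lca$ to be AND, and three at the maxterm force it to be OR.

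Maintain the set of read-once functions consistent with all answers. Initially it has size $2^{O(n\log n)}$. If on some assignment each value is taken by at least a $1/b$ fraction of the set, query that assignment. This removes at least a $1/b$ fraction.

Otherwise let $h$ be the majority vote. On any six assignments some remaining function agrees with $h$, since $6/b<1$. So $h$ is read-once and may be proposed. A counterexample leaves less than a $1/b$ fraction of the set. Both bounds follow. Q.E.D.

## 8 The insufficiency of fewer queries

In this section the learner may be randomized, may use arbitrary boolean functions as hypotheses, and has unlimited time. It makes at most $m$ membership queries and $e$ equivalence queries. For every target and teacher, its output must be correct with probability at least $2/3$.

**Theorem 13** *There is a constant $\gamma>0$ such that the following hold for all large $n$.*

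*(a) If $m\le n^2$, then $e+m/b\ge\gamma\, n\log n/\log b$ for every integer $b$ with $2\le b\le n/(10\log n)$.*

*(b) If $n\le m\le2^{\gamma n}$, then $e\ge\gamma n/\log m$.*

Part (b) is essentially the lower bound of [5]. We include a proof to cover randomized learners. In both parts we treat the final output as one additional equivalence query.

### 8.1 The target distribution

Let $N=\lfloor n/2\rfloor$ and $L=\lceil4\log n\rceil$. Let $d$ be the largest integer with $(b+1)^d\le n/(2L)$. For large $n$ we have $d\ge1$, and hence $d=\Omega(\log n/\log b)$.

Take a complete $(b+1)$-ary tree of depth $d$. Call the first $b$ children of each internal node *locked*. There are $K=(b+1)^d-1$ locked nodes. Order them level by level, from left to right. Give each locked node $v$ its own block of $L$ variables and an independent, uniformly random nonzero *password* in $\{0,1\}^L$. Let $t_v$ be the conjunction that is true exactly when the block equals the password.

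Take $N$ further variables $y_1,\dots,y_N$. Each index $i$ walks independently from the root to a leaf. At an internal node it tries the locked children from left to right, tossing for each a coin that shows heads with probability $1/b$. It enters the first child for which it gets heads, or the unlocked child if it gets $b$ tails. Let $I_v$ be the set of indices that pass through $v$. The target is

$$f=\bigwedge_{i=1}^N\Big(y_i\vee\bigvee_{v\text{ locked},\ i\in I_v}t_v\Big).$$

This function uses at most $n$ variables and is read-once. Indeed, put $t_v=0$ at nodes that are not locked. Define $G_v=t_v\vee\bigwedge_{i\in I_v}y_i$ at a leaf, and $G_v=t_v\vee\bigwedge_wG_w$, over the children $w$, at an internal node. The formula at the root computes $f$, and its constants can be eliminated.

Which indices toss a coin for $v$ is determined by the tosses for earlier nodes. Each of the $Nd$ steps of the walks produces a head with probability $1-(1-1/b)^b>1/2$, independently. So with probability $1-o(1)$ there are at least $Nd/4$ heads.

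### 8.2 The teacher

**Proof of Theorem 13.** For (a), we first describe an idealized teacher. It has a current locked node $v$, initially the first. It has disclosed the passwords up to and including $v$, all tosses for earlier nodes, and some tosses for $v$.

On a membership query, it treats $t_u$ as false for all nodes $u$ after $v$. Let $Y$ be the set of indices $i$ with $y_i=0$ that lie in no $I_u$ with $u$ before $v$ and $t_u$ true. If $Y$ is empty, the answer is 1. If not, and $t_v$ is false or some member of $Y$ has no toss for $v$, the answer is 0. In the remaining case the teacher goes through $Y$, disclosing tosses for $v$, until it meets tails. It answers 1 exactly when it meets none. The expected number of newly disclosed heads is at most $1/(b-1)\le2/b$.

On an equivalence query $h$, the teacher goes through the undisclosed tosses for the current node. When they are exhausted, it advances to the next node and discloses its password. For the toss of $i$ for $v$, let $a_{v,i}$ be the assignment with $y_i=0$, all other $y_j=1$, the block of $v$ equal to its password, and everything else 0. Then $f(a_{v,i})=1$ exactly when the toss shows heads. The teacher discloses the toss, and stops with counterexample $a_{v,i}$ if $h$ is wrong there. Once everything is disclosed, it answers all queries truthfully.

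The value $h(a_{v,i})$ is determined before the toss is disclosed. Whenever it predicts heads, the scan continues with probability only $1/b$. At most one disclosed head is unpredicted. So an equivalence query discloses at most $1+1/(b-1)\le2$ heads in expectation. Stopping the learner if it exceeds its budgets, we find that the idealized run discloses at most $2(e+1)+2m/b$ heads in expectation.

The real teacher acts in the same way until a membership query contains an undisclosed password in its block. From that query on it gives arbitrary truthful answers. This teacher is always truthful. In the idealized run, undisclosed passwords are independent of everything the learner has seen. So the two runs diverge with probability at most $mK/(2^L-1)=o(1)$.

If the runs agree and the output is correct, the last equivalence query discloses every remaining toss. Thus with probability at least $2/3-o(1)\ge1/2$, the idealized run discloses at least $Nd/4$ heads. Therefore

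$$2(e+1)+2m/b\ \ge\ Nd/8,$$

which proves (a).

For (b), put $L=\lceil3\log m\rceil$ and $K=\lfloor n/L\rfloor$. Let $f=t_1\vee\dots\vee t_K$, with disjoint blocks and random nonzero passwords as before. The idealized teacher answers membership queries as though the undisclosed terms were false. On an equivalence query it takes the undisclosed blocks in order. For each, it discloses the password and compares $h$ with $f$ on the assignments that are 0 outside the block. It stops at the first counterexample.

Given the past, $h$ passes one such comparison with probability at most $1/(2^L-1)\le1/2$. So an equivalence query discloses at most two passwords in expectation. The real and idealized runs again diverge with probability at most $mK/(2^L-1)=o(1)$. Hence $2(e+1)\ge K/2$, which proves (b) for small enough $\gamma$. Q.E.D.

**Corollary 14** *A learner with $O(n)$ equivalence queries needs $n^{1+\Omega(1)}$ membership queries. A learner with at most $\gamma n/2$ equivalence queries needs $\Omega(n^2/\log n)$ membership queries.*

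**Proof.** We may assume $m\le n^2$. Apply part (a) with $b=\lfloor n^\delta\rfloor$ for a sufficiently small constant $\delta>0$, and then with $b=\lfloor n/(10\log n)\rfloor$. Q.E.D.

## 9 The trade-off

The upper and lower bounds now meet.

**Theorem 15** *There are constants $c_1,c_2>0$ such that (1) holds for all large $n$. The lower bounds hold also for randomized learners with arbitrary hypotheses. For $m\ge n\log^3n$, the upper bounds are attained deterministically, with read-once hypotheses, in time polynomial in $n$ and $m$.*

**Proof.** In the first range put $r=m/(n\log n)$ and $b=\lfloor\sqrt r\rfloor$. If $c_2$ is large, the algorithm of Lemma 12 makes at most $m$ membership queries and $O(n\log n/\log r)$ equivalence queries. If $m\ge n\log^3n$, then $\log n\le\sqrt r$. The algorithm of Theorem 6 then makes $O(m/\log b)$ membership queries, which is at most $m$ for large $n$, and achieves the same bound on equivalence queries.

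For the lower bound take instead $b=\lceil\kappa r\log r\rceil$, with $\kappa$ a constant so large that $b/\log b\ge2r/\gamma$ for all $r\ge2$. If $c_1$ is small, then $b\le n/(10\log n)$. Theorem 13(a) gives

$$e\ \ge\ \frac{\gamma\, n\log n}{2\log b}\ =\ \Omega\!\left(\frac{n\log n}{\log r}\right).$$

In the second range apply Theorem 10 with $\ell=\lfloor\delta\log m\rfloor$. For large $n$ we have $n\log n\le m^{2/3}$, so a small constant $\delta$ makes the term $2^{O(\ell)}n\log n$ at most $m/2$. The other terms are $O(n^2/\log n)$, and are at most $m/2$ if $c_2$ is large. The matching lower bound is Theorem 13(b). Q.E.D.

## 10 Summary and remarks

Table 1 lists several points of the trade-off. For comparison, the algorithm of [2] uses $O(n^3)$ membership queries and $O(n)$ equivalence queries.

| Membership queries allowed | Optimal number of equivalence queries | Attained in polynomial time |
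|---|---|---|
| $c_2\,n\log n$ | $\Theta(n\log n)$ | Open |
| $n\log^3n$ | $\Theta(n\log n/\log\log n)$ | Yes |
| $n^{1+\epsilon}$, fixed $0<\epsilon<1$ | $\Theta(n/\epsilon)$ | Yes |
| $c_1n^2/\log n$ | $\Theta(n)$ | Yes |
| $c_2\,n^2/\log n$, or any larger polynomial | $\Theta(n/\log n)$ | Yes |

Table 1: Exact identification of arbitrary read-once formulas

Some questions remain. With unlimited time the least total number of queries is $\Theta(n\log n)$, by Lemma 12 and Theorem 13(a). Our polynomial time bound is $O(n\log^2n)$. Removing the extra factor with this method would require processing a counterexample with $O(1)$ membership queries on average.

Theorem 15 also leaves open the behavior of $E(n,m)$ for $m<c_2\,n\log n$, and inside the constant-factor window around $n^2/\log n$ in which the drop occurs.
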